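# Efficient CLASSIC Learning Needs Membership Queries of Quadratic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frazier and Pitt showed that the description logic CLASSIC is learnable in polynomial time from equivalence and membership queries. Their algorithm asks about cross-products of examples. Its queries can therefore have size $s^2$ even when the target and all examples have graphs of size at most $s$. We show that this blow-up is necessary, already for conjunctions of SAME-AS statements over two attributes.

Any exact learner that uses hypotheses of polynomial size and makes $2^{o(s/\log s)}$ queries must, in the worst case, ask $\Omega(s/\log s)$ membership queries of size $\Omega(s^2)$ each. This holds unconditionally, for randomized learners with unlimited computing power. The teacher we use returns only counterexamples of size at most $s$, or the learner's own hypothesis. It follows that the queries of any exact learner have total size $\Omega(s^3/\log s)$ in the worst case.

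We also show that, for every fixed $\eta>0$, PAC-predicting CLASSIC with membership queries of size $s^{2-\eta}$ is as hard as predicting Boolean formulas with membership queries. It is thus intractable if, for example, factoring Blum integers is. Under that assumption, CLASSIC ceases to be learnable when queries are held to the same size bound as the target and the examples.

**Keywords:** Description logic, CLASSIC, membership queries, query size, lower bounds, expander graphs

## 1. Introduction

A membership query models a question put to an expert, and the expert has to read the question. We study how long such questions must be when the concept to be learned is a sentence of the description logic CLASSIC.

Frazier and Pitt (1996) learn CLASSIC by repeating two steps. The first forms the cross-product of the current hypothesis with a positive counterexample. The second prunes the product back to the size of the target by means of membership queries. In between, the expert is asked about descriptions that may be quadratically larger than the target and than any example supplied. The authors observe that the freedom to ask about arbitrary descriptions may be an unfair advantage. We show that efficient learning depends on this freedom, and we determine how much of it is needed.

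### 1.1. CLASSIC and Equivalence Graphs

An *attribute* is a functional role. For strings $u,v$ of attributes, the statement (SAME-AS $u$ $v$) describes the individuals from which following $u$ and following $v$ lead to the same individual. We call this statement an *equation* and write it $u\approx v$. The empty string is $\lambda$.

We use the graph representation of CLASSIC adopted by Cohen and Hirsh (1994) and by Frazier and Pitt.

**Definition 1** *An* equivalence graph *is a rooted, directed, edge-labeled graph in which all vertices are reachable from the root and no two edges leaving a vertex have the same label. Its* size *is the number of vertices plus the number of edges. Its* rank *is the number of edges, minus the number of vertices, plus one.*

We write $q\cdot w$ for the vertex reached from $q$ along the string $w$, and $Q(w)$ for the vertex reached from the root of $Q$. The graph $Q$ *satisfies* $u\approx v$ if $Q(u)$ and $Q(v)$ both exist and are equal.

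A graph $G$ *subsumes* $Q$ if $Q$ satisfies every equation that $G$ satisfies. Equivalently, there is a *homomorphism* $G\to Q$, that is, a map of vertices that preserves the root and the labeled edges. This map must send $G(w)$ to $Q(w)$, so it is unique and can be found in polynomial time. The *cross-product* of two graphs is the part of their product automaton that is reachable from the pair of roots.

The graph of a description is built by starting from a tree and identifying one pair of vertices for each SAME-AS statement. Equally labeled edges that leave a common vertex are then merged until none remain. This last operation, called *folding* (Stallings, 1983), increases neither size nor rank. Hence the rank of a description is at most its size, and also at most the number of SAME-AS statements it contains. Our lower bounds are on rank, so they apply to both measures.

Let $G$ be a graph and $E$ a finite set of equations. We obtain $G+E$ by attaching to the root of $G$, for each equation, two paths with a common endpoint, and then folding. The graph $G+E$ subsumes $Q$ exactly when $G$ subsumes $Q$ and $Q$ satisfies $E$. Its size exceeds that of $G$ by at most twice the total length of $E$.

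The remaining constraints of CLASSIC appear as vertex labels. Our targets and examples have no vertex constraints and use only two attributes, `left` and `right`. We call such descriptions *pure*. The learner may use all of CLASSIC.¹

### 1.2. Learning Protocols

Examples are themselves descriptions, and an example is positive if the target subsumes it. A *membership query* asks whether a given description is positive. An *equivalence query* proposes a description $H$. Unless $H$ is equivalent to the target, the teacher returns a description subsumed by exactly one of the two. In particular, if the target does not subsume $H$, then $H$ itself is a legal counterexample.

An *exact learner* receives a bound $s$ on the size of the target. It must find an equivalent description with probability at least $1/2$, whichever legal counterexamples it is given. We count its final answer as an equivalence query.

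A *PAC predictor* receives parameters $\epsilon,\delta$ and a bound $s$ on the sizes of the target and the examples. It draws labeled examples from an unknown distribution and may ask membership queries. It must run in time polynomial in $s$, $1/\epsilon$ and $1/\delta$. With probability at least $1-\delta$, it must output a polynomial-time classifier, of any form, with error at most $\epsilon$.

### 1.3. Summary of Results

We begin with the known upper bound. The algorithm of Frazier and Pitt (1996, Theorem 1) learns pure targets in polynomial time. It prunes each counterexample, multiplies it by the current hypothesis, and prunes the product. A pruned graph is a homomorphic image of the target, so it has size at most $s$. The product of two such graphs has size at most $s^2$. Thus, when counterexamples have size at most $s$, hypotheses of size $s$ and membership queries of size $s^2$ suffice. The same bounds hold for the PAC version of the algorithm.

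Section 2 constructs a random pure target. Section 3 uses it to prove the following worst-case bounds for exact learners, with no complexity assumption.

- For each $k$ there is a $c>0$ with the following property. A learner that uses hypotheses of size at most $s^k$ and makes at most $2^{cs/\log s}$ queries must ask more than $cs/\log s$ membership queries of size greater than $cs^2$ (Corollary 1).
- The queries of any learner have total size $\Omega(s^3/\log s)$ (Corollary 2).
- For fixed $0<\eta<1$, a learner whose membership queries have size at most $s^{2-\eta}$ needs more than $2^{\sqrt s}$ queries, or else a hypothesis of size greater than $2^{s^{\eta/4}}$ (Corollary 3).

In these results every counterexample has size at most $s$ or is the learner's own hypothesis. So when targets, hypotheses and counterexamples all have size at most $s$, the threshold for membership queries is $\Theta(s^2)$. Lowering the permitted size from $s^2$ to $cs^2$ raises the number of queries from polynomial to $2^{\Omega(s/\log s)}$.

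All of these bounds rest on one lemma, proved in Section 4. It says that a query well below the size of the cross-product is either positive for an evident reason, or negative with overwhelming probability.

Section 5 allows hypotheses of any form and keeps every example small. A PAC predictor whose membership queries have size at most $s^{2-\eta}$ would predict Boolean formulas with membership queries (Theorem 2). Under standard number-theoretic assumptions, the exponent 2 is therefore optimal in the PAC model too. Section 6 treats learning from individuals, and attributes that are total functions.

### 1.4. Comparison to Previous Results

Earlier lower bounds for CLASSIC remove one source of information altogether. Cohen and Hirsh (1994) showed that random examples alone do not suffice for PAC learning unless RP = NP. Frazier and Pitt (1996, Theorem 5) showed that membership queries alone do not suffice. In their Section 6 they also proved cryptographic hardness when queries may only name individuals of a fixed database. Our learner has both sources of information and may construct any description of moderate size. We know of no earlier superlinear lower bound on the size of its queries.

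The cross-product computes the least common subsumer of two descriptions (Cohen et al., 1992), whose size has been studied in its own right (Küsters & Borgida, 2001). A large least common subsumer does not by itself force a large query. The target occupies only a small part of the product, and a learner might hope to locate that part piece by piece. Our main lemma rules this out.

Taking a product and then minimizing it is also used to learn conjunctive queries and $\mathcal{EL}$ concepts (ten Cate & Dalmau, 2022; Funk et al., 2021). Lower bounds in that literature show that certain classes need superpolynomially many queries (Konev et al., 2018; Funk et al., 2021). Here the class is polynomially learnable, and we identify the query size at which it becomes so. Other restrictions on queries that have been studied include closeness to the sample (Awasthi et al., 2013) and limited adaptivity (Fischlin, 2001).

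We borrow several ideas.

- Angluin and Kharitonov (1995) disable membership queries by making their answers predictable. They use cryptography for this. Our mechanism is combinatorial, and it stops working at a definite query size.
- Inferring a homomorphism from randomly sampled equations goes back to Blum, Luby and Rubinfeld (1993).
- Kun and Thom (2019) study an almost label-preserving map of expanders as an almost invariant set of pairs. The proof of our Lemma 4 takes the same view of a partition.
- Cohen (1996) studied the hardness of learning a string from examples that are automata. Section 5 uses this setting, together with the theorem of Barrington (1989).

## 2. A Family of Targets

The construction has three parameters: a number $n=p+1$ with $p\ge7$ prime, a number $d\ge2$ of blocks, and a number $r\ge1$ of samples. Constants hidden by $O(\cdot)$ in this section are absolute. Logarithms are to base 2.

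### 2.1. Expanding Permutations

Let $\Omega=\mathbb F_p\cup\{\infty\}$, so that $|\Omega|=n$. Permutations act on the right. Let $S_0$ consist of the three permutations
$$u\mapsto u+1,\qquad u\mapsto u-1,\qquad u\mapsto -1/u .$$
They generate the 2-transitive group $\mathrm{PSL}_2(\mathbb F_p)$. Acting on both entries at once, this group has two orbits on $\Omega^2$: the equal pairs and the unequal pairs.

We use a standard consequence of Selberg's theorem (see Lubotzky, 1994, Section 4.4). There is a constant $h>0$, independent of $p$, with the following property. If $A$ is a subset containing at most half of the group, then at least $h|A|$ pairs $(g,\sigma)\in A\times S_0$ have $g\sigma\notin A$.

**Property 1** *Let $O$ be either orbit on $\Omega^2$, and let $X\subseteq O$ with $|X|\le|O|/2$. Then at least $h|X|$ pairs $(z,\sigma)\in X\times S_0$ have $z\sigma\notin X$. Moreover, every $u\in\Omega$ can be reached from $0$ by $O(\log n)$ members of $S_0$.*

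**Proof:** Fix $o\in O$. The map $g\mapsto og$ from the group onto $O$ has fibers of equal size. The first claim follows by taking $A$ to be the preimage of $X$.

For the orbit of equal pairs, the first claim shows that a ball in $\Omega$ grows by a factor of at least $1+h/3$ at each step until it contains more than half the points. Any two balls of that size meet, and $S_0$ is closed under inverses. ■

Let $S$ consist of $S_0$ and the 120 permutations that fix every point outside $\{0,1,2,3,4\}$. The set $S$ has constant size, contains the identity $\mathrm{id}$, and is closed under inverses.

### 2.2. The Examples

Fix a complete prefix code for $\{1,\dots,d\}\times S$ over the two attributes, with words of length $O(\log d)$. Let $a_{j\sigma}$ be the code word of $(j,\sigma)$ followed by `left`. Let $b_{j\sigma}$ be the same word followed by `right`. We call these strings the *letters of block $j$*. Together, the letters again form a complete prefix code.

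We shall draw graphs whose edges are labeled by letters. Such a graph stands for the pure graph in which the edges leaving each vertex are replaced by the prefix tree of their labels. This multiplies the size by $O(\log d)$. A homomorphism from the pure graph to $Q$ amounts to a root-preserving map $\theta$ of the original vertices such that $\theta(q)\cdot\ell=\theta(q')$ for every edge $q\xrightarrow{\ell}q'$. We may therefore work with letters throughout.

**Definition 2** *For $x\in\{0,1\}^d$, the graph $G_x$ has vertex set $\Omega$ and root $0$. Its edges are given by*
$$u\cdot a_{j\sigma}=u\sigma,\quad u\cdot b_{j\sigma}=u\qquad\text{if }x_j=0,$$
$$u\cdot a_{j\sigma}=u,\quad u\cdot b_{j\sigma}=u\sigma\qquad\text{if }x_j=1.$$

The *grid* $P_j$ has vertex set $\Omega\times\Omega$ and root $(0,0)$. It uses only the letters of block $j$:
$$(u,v)\cdot a_{j\sigma}=(u\sigma,v),\qquad (u,v)\cdot b_{j\sigma}=(u,v\sigma).$$
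On these letters, $P_j$ is the cross-product of an example with $x_j=0$ and an example with $x_j=1$. For every $x$, one of the two coordinate projections is a homomorphism $P_j\to G_x$.

For each $u\in\Omega$, fix $\sigma_1,\dots,\sigma_m\in S$ with $m=O(\log n)$ and $0\sigma_1\cdots\sigma_m=u$. Put
$$\alpha_{ju}=a_{j\sigma_1}\cdots a_{j\sigma_m},\qquad \bar\alpha_{ju}=a_{j\sigma_m^{-1}}\cdots a_{j\sigma_1^{-1}}.$$
Define $\beta_{ju}$ and $\bar\beta_{ju}$ in the same way from the letters $b_{j\sigma}$. For $z=(u,v)$, put $w_{jz}=\alpha_{ju}\beta_{jv}$. Then $P_j(w_{jz})=z$.

### 2.3. The Targets

A target has one fixed part and two random parts.

**The frame.** Let $K_j$ be the subgraph of $P_j$ induced by the points
$$(u,0\sigma),\qquad(0\sigma,u),\qquad(u\sigma,u)\qquad\qquad(u\in\Omega,\ \sigma\in S).$$
It contains the two axes, the lines adjacent to them, and the diagonal. It has $O(n)$ vertices and edges.

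Each vertex of $K_j$ is reachable within $K_j$ by $O(\log n)$ letters. For the diagonal, use the paths
$$(u,u)\xrightarrow{a_{j\sigma}}(u\sigma,u)\xrightarrow{b_{j\sigma}}(u\sigma,u\sigma).\tag{1}$$

The *frame* $K$ is formed from disjoint copies of $K_1,\dots,K_d$ by identifying, for each $u$, the $d$ copies of $(u,u)$. Different blocks use different letters, so $K$ is an equivalence graph.

**Tests.** For a block $j$ and a point $z=(u,v)$, the *test* $(j,z)$ consists of the equations
$$w_{jz}\,\ell\approx w_{j,\,z\cdot\ell}\qquad\text{for every letter }\ell\text{ of block }j,\tag{2}$$
$$w_{jz}\,\bar\beta_{jv}\approx\alpha_{ju},\qquad w_{jz}\,\bar\alpha_{ju}\approx\beta_{jv}.\tag{3}$$
Here $z\cdot\ell$ is computed in $P_j$.

**Probes.** For $y\in\Omega^d$, let $\gamma_y=\beta_{1y_1}\beta_{2y_2}\cdots\beta_{dy_d}$. The *probe* $y$ consists of the equations
$$\gamma_y\,a_{1,\mathrm{id}}\approx\gamma_y,\qquad\gamma_y\,b_{1,\mathrm{id}}\approx\gamma_y.$$

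The frame and the tests will defeat small membership queries. The probes will defeat hypotheses of much larger size.

**Definition 3** *The random target $T$ is $K+E$. The set $E$ consists of $r$ tests from each block and $r$ probes, all chosen uniformly and independently.*

**Property 2** *For every outcome of the random choices:*

1. *$T$ subsumes every $G_x$.*
2. *$T$ and every $G_x$ have size $O((n+r\log n)\,d\log d)$.*
3. *Each of them can be written as a conjunction of $O(d(n+r))$ equations, of total length $O((n+r)\,d\log d\log n)$.*

**Proof:** The projections $K_j\to G_x$ all send $(u,u)$ to $u$. They therefore combine into a homomorphism $K\to G_x$. A test of block $j$ holds in $P_j$, and hence in $G_x$. A probe holds in $G_x$ because $a_{1,\mathrm{id}}$ and $b_{1,\mathrm{id}}$ are loops at every point of $\Omega$. This proves item 1.

The graphs $K$ and $G_x$ have $O(dn)$ letter edges. The set $E$ has $O(dr)$ equations, containing $O(dr\log n)$ letters in all. This proves item 2.

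To write $K$ or $G_x$ as a conjunction, choose a shortest string of letters $w_q$ leading to each vertex $q$. Then take the equation $w_q\ell\approx w_{q'}$ for each edge $q\xrightarrow{\ell}q'$. This proves item 3. ■

## 3. The Insufficiency of Small Membership Queries

Call a vertex a *junction* if it is entered both by a `left` edge and by a `right` edge. Every vertex other than the root has an incoming edge, and every junction has at least two. Hence **the number of junctions is at most the rank**. Note that $q$ is a junction whenever $q\cdot a_{j,\mathrm{id}}=q\cdot b_{j,\mathrm{id}}=q$.

**Definition 4** *A description is* obvious *if some $G_x$ subsumes it.*

By Property 2, an obvious description is positive for every outcome of $T$. Our main lemma says that any other small description is almost certainly negative. Its proof is deferred to Section 4.

**LEMMA 1** *There is an absolute constant $\kappa\in(0,1/8]$ with the following property. If $Q$ has at most $n^2/2$ junctions and is not obvious, then $\Pr[T\text{ subsumes }Q]\le e^{-\kappa r}$.*

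Let $e_1,\dots,e_d$ be the unit vectors in $\{0,1\}^d$.

**LEMMA 2** *If $H$ has at most $n^d/2$ junctions and subsumes each of $G_{e_1},\dots,G_{e_d}$, then $\Pr[T\text{ subsumes }H]\le2^{-r}\le e^{-\kappa r}$.*

**Proof:** Let $\pi_i:H\to G_{e_i}$ be the homomorphisms. In $G_{e_i}$, the letter $b_{j\sigma}$ acts as $\sigma$ if $j=i$, and as the identity otherwise. Hence $G_{e_i}(\gamma_y)=y_i$.

Suppose $H$ satisfies the probe $y$. Then $H(\gamma_y)$ is a junction, and $\pi_i$ maps it to $y_i$ for each $i$. Distinct satisfied probes therefore give distinct junctions. So $H$ satisfies at most half of the $n^d$ probes. To be subsumed by $T$, it must satisfy $r$ independently chosen ones. ■

Our teacher answers an equivalence query $H$ by the first of the following rules that applies.

1. If $H$ fails to subsume some $G_{e_i}$, return the first such graph.
2. If $T$ does not subsume $H$, return $H$.
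3. If $H$ does not subsume $T$, return $T$.
4. Answer that $H$ is correct.

All of these answers are legal.

**THEOREM 1** *Consider any randomized learner, with unlimited computing power, that*

- *makes at most $M$ queries,*
- *asks at most $L$ membership queries of rank greater than $n^2/2$, and*
- *uses only hypotheses of rank at most $n^d/2$.*

*Against the teacher above, it identifies $T$ with probability at most $M\,2^L e^{-\kappa r}$.*

**Proof:** We may assume that the learner stops rather than exceed these limits, whatever answers it receives. Fix its random bits.

Build a tree of possible runs, without reference to $T$, as follows.

- A membership query of rank at most $n^2/2$ gets the default answer "yes" if it is obvious, and "no" otherwise.
- An equivalence query $H$ gets the default answer given by rule 1 if that rule applies, and the default answer $H$ otherwise.
- At a membership query of rank greater than $n^2/2$, the tree branches on both answers.

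Each path branches at most $L$ times and contains at most $M$ queries. So the tree contains at most $M2^L$ queries.

Now draw $T$. By Lemmas 1 and 2, each default answer differs from the teacher's answer with probability at most $e^{-\kappa r}$. Except with probability $M2^Le^{-\kappa r}$, none of them differs. In that case the actual run follows a path of the tree, and every hypothesis on that path receives a counterexample. ■

We now express the theorem in terms of the size bound $s$.

**COROLLARY 1** *For every integer $k\ge1$ there is a $c>0$ such that the following holds for all large $s$. Suppose an exact learner for pure targets of size at most $s$ uses hypotheses of size at most $s^k$ and makes at most $2^{cs/\log s}$ queries. Then in some run it asks more than $cs/\log s$ membership queries of rank, and hence size, greater than $cs^2$.*

**Proof:** Take $d=k+1$ and $r=\lceil n/\log n\rceil$. By Property 2, the graphs $T$ and $G_x$ have size at most $Bn$ for some $B=B(k)\ge1$. By Bertrand's postulate we can choose $n$ with $s/(3B)\le n\le s/B$. Then $r\ge s/(3B\log s)$, and $s^k\le n^d/2$ for large $s$.

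Let $c=\min\{1/(18B^2),\ \kappa/(7B)\}$, so that $cs^2\le n^2/2$. If the conclusion fails, Theorem 1 bounds the probability of success by
$$2^{2cs/\log s}\,e^{-\kappa r}\le2^{6\kappa r/7}\,e^{-\kappa r}.$$
For large $s$ this is less than $1/2$. ■

**COROLLARY 2** *Every exact learner for pure targets of size at most $s$ has a run in which its queries have total size $\Omega(s^3/\log s)$.*

**Proof:** Let $c<1$ be the constant for $k=3$, and suppose the total is always at most $c^2s^3/\log s$. Then every hypothesis has size at most $s^3$, and there are at most $s^3$ queries. For large $s$, Corollary 1 gives a run whose membership queries alone exceed the supposed total. ■

**COROLLARY 3** *Fix $0<\eta<1$ and let $s$ be large. Suppose an exact learner for pure targets of size at most $s$ asks only membership queries of rank at most $s^{2-\eta}$. Then in some run it makes more than $2^{\sqrt s}$ queries, or uses a hypothesis of rank greater than $2^{s^{\eta/4}}$.*

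**Proof:** Choose $n$ between $s^{1-\eta/3}$ and $3s^{1-\eta/3}$. Take $d=\lceil s^{\eta/4}\rceil$ and $r=\lceil n/\log n\rceil$. The graphs $T$ and $G_x$ then have size $O(s^{1-\eta/12}\log s)$, which is at most $s$ for large $s$. We also have $s^{2-\eta}\le n^2/2$, $\ 2^d\le n^d/2$, and $2^{\sqrt s}e^{-\kappa r}<1/2$. Apply Theorem 1 with $L=0$. ■

The logarithmic factors disappear if we count SAME-AS statements instead. Fix $d$ and take $r=n$, so that the target has $O(n)$ statements. Suppose the learner's hypotheses have at most $n^d/2$ statements. By Theorem 1, it must then make $2^{\Omega(n)}$ queries, or else ask $\Omega(n)$ membership queries that each contain more than $n^2/2$ statements.

## 4. Small Positive Examples Are Obvious

This section proves Lemma 1. A small graph that passes most tests must identify many points of each grid. Expansion forces it to identify most points of some line. The frame then turns this approximate collapse into an exact one, and the shared diagonal makes the collapses of the different blocks agree.

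Write $\|F\|$ for the sum of the absolute values of a function $F$. We first put Property 1 in its usual functional form.

**LEMMA 3** *For $F:\Omega^2\to\mathbb R$, let $\bar F$ be obtained by averaging $F$ over each of the two orbits. Let $F^\sigma(u,u')=F(u\sigma,u'\sigma)$. Then*
$$\|F-\bar F\|\le\frac2h\sum_{\sigma\in S_0}\|F-F^\sigma\|.$$

**Proof:** It suffices to work on one orbit $O$. Let $m$ be a median of $F$ on $O$. Put $X_t=\{F>t\}$ for $t>m$, and $X_t=\{F<t\}$ for $t<m$. Each $X_t$ contains at most half of $O$, and $\int|X_t|\,dt=\|F-m\|$.

If $z\in X_t$ and $z\sigma\notin X_t$, then $t$ lies between $F(z)$ and $F(z\sigma)$. Integrating Property 1 over $t$ therefore gives
$$h\,\|F-m\|\le\sum_{\sigma\in S_0}\|F-F^\sigma\|.$$
Finally, $\|\bar F-m\|\le\|F-m\|$, so $\|F-\bar F\|\le2\|F-m\|$. ■

A *move* is a map of the grid $\Omega\times\Omega$ of the form $(u,v)\mapsto(u\sigma,v)$ or $(u,v)\mapsto(u,v\sigma)$, with $\sigma\in S$. The inverse of a move is a move. A *line* is a set $\{u\}\times\Omega$ or $\Omega\times\{v\}$. We fix
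$$\kappa=\min\{1/8,\ h/2304\}.$$

**LEMMA 4** *Let $Z\subseteq\Omega\times\Omega$ with $|Z|\ge(1-\kappa)n^2$. Let $\sim$ be an equivalence relation on $Z$ with at most $n^2/2$ classes. Suppose that for every move $\mu$,*
$$z\sim z'\ \text{ and }\ z\mu,\,z'\mu\in Z\quad\Longrightarrow\quad z\mu\sim z'\mu .$$
*Then some class contains more than $n/2$ points of a single line.*

**Proof:** Define a function $W$ on pairs of grid points. Let $W(z,z')=1/|C|$ if $z$ and $z'$ lie in a common class $C$, and let $W(z,z')=0$ otherwise. Then $\|W\|=|Z|$, and $\sum_zW(z,z)$ is the number of classes.

*Step 1: $W$ is nearly invariant.* Fix a move $\mu$ and put $W^\mu(z,z')=W(z\mu,z'\mu)$. For a class $C$, let $C_\mu=\{z\in C:z\mu\in Z\}$. If $C_\mu$ is nonempty, then $\mu$ carries it into a single class $C'$. The hypothesis for $\mu^{-1}$ shows that distinct classes $C$ give distinct classes $C'$.

Let $k=|C_\mu|$ and $m=\max\{|C|,|C'|\}$. Both classes have at least $k$ points, so $m\le|C|+|C'|-k$. The sum of $\min\{W,W^\mu\}$ over $C_\mu\times C_\mu$ is
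$$k^2/m\ \ge\ 2k-m\ \ge\ 3k-|C|-|C'|.$$

Now sum over the classes $C$ with $C_\mu$ nonempty. The values of $k$ total at least $|Z|-\kappa n^2$. The values of $|C|$ total at most $|Z|$, and so do the values of $|C'|$. Hence $\|\min\{W,W^\mu\}\|\ge|Z|-3\kappa n^2$, and
$$\|W-W^\mu\|=2|Z|-2\|\min\{W,W^\mu\}\|\le6\kappa n^2.$$

*Step 2: $W$ is close to an invariant function.* Write $z=(u,v)$ and $z'=(u',v')$. Let $A_1$ be the operator that averages over the orbit of $(u,u')$, keeping $(v,v')$ fixed. Define $A_2$ symmetrically.

Apply Lemma 3 for each fixed $(v,v')$ and add the results. By Step 1,
$$\|W-A_1W\|\le\frac2h\cdot3\cdot6\kappa n^2=\frac{36\kappa n^2}h.$$
The same bound holds for $A_2$. Averaging does not increase the norm, so $\bar W=A_1A_2W$ satisfies
$$\|W-\bar W\|\le\|W-A_1W\|+\|A_1(W-A_2W)\|\le\frac{72\kappa n^2}h\le\frac{n^2}{32}.\tag{4}$$

*Step 3: finding the line.* The pairs $(z,z')$ fall into four types, according to whether $u=u'$ and whether $v=v'$. On each type, $\bar W$ is constant and has the same sum as $W$.

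The type $z=z'$ has sum at most $n^2/2$, while $\|W\|\ge7n^2/8$. So one of the other three types, call it $R$, has sum at least $n^2/8$. If $W$ vanished on more than a quarter of $R$, those pairs alone would contribute more than $n^2/32$ to the left side of (4). Hence $z\sim z'$ for at least three quarters of the pairs in $R$.

It follows that some $z$ is equivalent to at least three quarters of the points $z'$ with $(z,z')\in R$. These points $z'$ either form a set of $n-1$ points on one line, or split into $n-1$ such sets. In both cases the class of $z$ contains at least $3(n-1)/4>n/2$ points of one line. ■

**Proof of Lemma 1:** Let $Q$ have at most $n^2/2$ junctions. Suppose that $T$ subsumes $Q$ with probability greater than $e^{-\kappa r}$. We show that $Q$ is obvious.

Since the probability is positive, there is a homomorphism $\psi:K\to Q$. Let $Z_j$ be the set of points $z$ such that $Q$ satisfies the test $(j,z)$. Then
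$$(|Z_j|/n^2)^r>e^{-\kappa r}\ge(1-\kappa)^r,$$
so $|Z_j|>(1-\kappa)n^2$ for every $j$.

Fix a block $j$. For now we omit $j$ from the notation, and $\psi(u,v)$ refers to the point $(u,v)$ of $K_j$.

For $z\in Z$, put $\varphi(z)=Q(w_z)$. This vertex exists by (2). Equation (2) also gives
$$\varphi(z)\cdot\ell=\varphi(z\cdot\ell)\qquad\text{whenever }z\in Z\text{ and }z\cdot\ell\in Z.\tag{5}$$
Taking $\ell=a_{\mathrm{id}}$ and $\ell=b_{\mathrm{id}}$ shows that every $\varphi(z)$ is a junction. So the relation $\varphi(z)=\varphi(z')$ has at most $n^2/2$ classes. By (5) it respects moves in the sense of Lemma 4. Hence $\varphi$ takes a single value $q$ on more than $n/2$ points of some line.

*Case 1: the line is $\{u\}\times\Omega$.* Let $Y=\{v:(u,v)\in Z,\ \varphi(u,v)=q\}$. Since $|Y|>n/2$, for each $\sigma\in S$ there is a $v\in Y$ with $v\sigma\in Y$. By (5),
$$q\cdot b_\sigma=q\qquad\text{for all }\sigma\in S.$$

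Take any $v\in Y$. The string $\bar\beta_v$ consists of $b$-letters, so the first equation in (3) gives
$$q=q\cdot\bar\beta_v=Q(\alpha_u)=\psi(u,0).$$
The frame contains the edge $(u,0)\xrightarrow{b_\sigma}(u,0\sigma)$. Therefore
$$\psi(u,0\sigma)=q\cdot b_\sigma=\psi(u,0).$$

The frame also contains the whole lines $\Omega\times\{0\}$ and $\Omega\times\{0\sigma\}$, with all their $a$-edges. Follow a string of $a$-letters that takes $u$ to $u'$, starting from both $(u,0)$ and $(u,0\sigma)$. This gives $\psi(u',0\sigma)=\psi(u',0)$ for every $u'\in\Omega$.

So the map $\theta_j(u')=\psi(u',0)$ satisfies
$$\theta_j(u')\cdot a_\sigma=\theta_j(u'\sigma),\qquad\theta_j(u')\cdot b_\sigma=\theta_j(u')$$
for all $u'$ and $\sigma$. In this case set $x_j=0$.

*Case 2: the line is $\Omega\times\{v\}$.* Exchange the two coordinates and the two kinds of letters, and use the second equation in (3). The same argument shows that $\theta_j(v')=\psi(0,v')$ satisfies
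$$\theta_j(v')\cdot a_\sigma=\theta_j(v'),\qquad\theta_j(v')\cdot b_\sigma=\theta_j(v'\sigma)$$
for all $v'$ and $\sigma$. In this case set $x_j=1$.

We have now defined $x\in\{0,1\}^d$. Each $\theta_j$ sends $0$ to the root of $Q$ and preserves the edges of $G_x$ that belong to block $j$. It remains to show that the maps $\theta_j$ coincide.

In both cases, $\theta_j(u)\cdot a_{j\sigma}b_{j\sigma}=\theta_j(u\sigma)$ for all $u$ and $\sigma$. By (1), the map $u\mapsto\psi(u,u)$ obeys the same rule, and it too sends $0$ to the root. Every point of $\Omega$ is reachable from $0$, so $\theta_j(u)=\psi(u,u)$ for all $u$.

The diagonal is common to all blocks. Thus $\theta_1=\dots=\theta_d$, and this map is a homomorphism $G_x\to Q$. ■

## 5. Prediction with Small Queries Implies Formula Prediction

Theorem 1 leaves two possibilities open. The learner might use hypotheses that are not CLASSIC descriptions. It might also do better if even its large hypotheses were answered with small counterexamples. For queries of size $s^{2-\eta}$, we exclude both under a cryptographic assumption.

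We use two published results.

**Permutation programs** (Barrington, 1989, with the formula balancing of Spira, 1971). For every Boolean formula $f$ of size $t$ there is a sequence of $t^{O(1)}$ instructions $(j,\sigma,\tau)$, where $\sigma$ and $\tau$ permute $\{0,\dots,4\}$, with the following property. On input $x$, let each instruction yield $\sigma$ if $x_j=0$ and $\tau$ if $x_j=1$. The product of the yields is the identity if $f(x)=1$, and a 5-cycle if $f(x)=0$.

**Hardness of formulas** (Angluin & Kharitonov, 1995). Boolean formulas cannot be predicted in polynomial time with membership queries if any one of three problems is intractable: deciding quadratic residuosity modulo a composite, inverting RSA, or factoring Blum integers.

**THEOREM 2** *Fix $0<\eta<1$. Suppose pure descriptions have a PAC predictor whose membership queries have rank at most $s^{2-\eta}$. Then Boolean formulas are PAC-predictable in polynomial time with membership queries. This holds whether $s$ bounds the sizes of graphs or the lengths of sentences.*

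**Proof:** Let $A$ be the predictor. Let $f$ be an unknown formula of size at most $t$ on $d\ge2$ variables, to be predicted with parameters $\epsilon$ and $\delta$.

*The target.* Replace each instruction $(j,\sigma,\tau)$ of the program for $f$ by $a_{j\sigma}b_{j\tau}$. Call the resulting string $w_f$. In $G_x$, this string acts on $\Omega$ as the product of the yields. A 5-cycle on $\{0,\dots,4\}$ moves $0$. So $G_x$ satisfies $w_f\approx\lambda$ exactly when $f(x)=1$.

Put
$$T_f=T+\{w_f\approx\lambda\},\qquad r=\lceil n/\log n\rceil.$$
By Property 2, $T_f$ subsumes $G_x$ exactly when $f(x)=1$.

*The parameters.* We take $n$ to be at least $d$, $1/\epsilon$, $1/\delta$, and the bound $t^{O(1)}$ on the length of the program. By Property 2, there is an absolute constant $B$ such that $s=\lceil Bd^2n\log n\rceil$ bounds the graph sizes and sentence lengths of $T_f$ and of every $G_x$.

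Let $M$ bound the running time of $A$ on parameters $s$, $\epsilon$, $\delta/2$. Then $M$ is at most a fixed polynomial in $n$. We can therefore choose $n$, polynomial in $d$, $t$, $1/\epsilon$ and $1/\delta$, so that in addition
$$s^{2-\eta}\le n^2/2\qquad\text{and}\qquad Me^{-\kappa r}\le\delta/2.$$

*The simulation.* Run $A$ with these parameters, and stop it if it exceeds its bound on time or on query rank. When it requests an example, draw $(x,f(x))$ and supply $(G_x,f(x))$. Answer a membership query $Q$ as follows.

1. For each $j$, set $x_j=0$ if some letter $a_{j\sigma}$ leads from the root of $Q$ to a different vertex. Otherwise set $x_j=1$.
2. If there is no homomorphism $G_x\to Q$, answer "no".
3. If the homomorphism is constant on $\Omega$, answer "yes".
4. Otherwise ask for $f(x)$, and give that answer.

This takes polynomial time and makes no use of $T$.

*Obvious queries are answered correctly.* Let $\theta:G_{x'}\to Q$ be a homomorphism. Then $T$ subsumes $Q$, so $Q$ is positive exactly when it satisfies $w_f\approx\lambda$.

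Every $\sigma\in S$ is the action of some letter in $G_{x'}$. Hence $\theta(u)=\theta(u')$ implies $\theta(u\sigma)=\theta(u'\sigma)$. By 2-transitivity, $\theta$ is either constant or injective on $\Omega$.

If $\theta$ is constant, every letter is a loop at the root of $Q$. Then $Q$ is positive. Moreover, every $G_x$ maps to $Q$ by the constant map, so step 3 answers "yes".

If $\theta$ is injective, then some $a_{j\sigma}$ moves the root exactly when $x'_j=0$. So step 1 finds $x=x'$. Also, $Q$ satisfies $w_f\approx\lambda$ exactly when $G_x$ does. So step 4 answers correctly.

*Other queries are almost always answered correctly.* A query that is not obvious gets the answer "no". This is wrong for $T_f$ only if $T$ subsumes the query.

The simulated run is independent of $T$. By Lemma 1, the probability over $T$ that it contains a wrong answer is at most $Me^{-\kappa r}\le\delta/2$. If it contains none, it coincides with the true run of $A$ on $T_f$ that uses the same examples and random bits.

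The true run fails with probability at most $\delta/2$. So with probability at least $1-\delta$, the simulation produces a classifier $g$ with error at most $\epsilon$ on the examples $G_x$. We output $x\mapsto g(G_x)$. ■

**COROLLARY 4** *Assume that one of the three number-theoretic problems above is intractable, and fix $0<\eta<1$.*

1. *Pure descriptions have no PAC predictor whose membership queries have size at most $s^{2-\eta}$.*
2. *They have no polynomial-time exact learner whose membership queries have size at most $m^{2-\eta}$, where $m$ is the larger of $s$ and the size of the largest counterexample so far. This holds for any class of hypotheses that can be evaluated in polynomial time.*

**Proof:** Item 1 follows from Theorem 2, since rank is at most size.

For item 2, replace each equivalence query by a test on random examples (Angluin, 1988), repeating the run as needed to raise the confidence. Every counterexample then comes from the sample, so $m=s$. The result is a predictor that item 1 excludes. ■

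## 6. Individuals and Total Attributes

Frazier and Pitt (1996, Section 6) also raise the possibility of learning from individuals with queries that construct new ones. Theorem 2 limits such learners, in the setting where each example or query is a finite interpretation with a distinguished individual.

The part of such an interpretation that is reachable by `left` and `right` is an equivalence graph. The individual belongs to a pure concept exactly when that concept subsumes this graph. If there are $N$ individuals, the graph has rank at most $N+1$. Each $G_x$ is itself an interpretation of this kind. So under the assumption of Corollary 4, for no fixed $\eta>0$ can a PAC predictor make do with constructed interpretations of at most $s^{2-\eta}$ individuals.

Küsters and Borgida (2001) pointed out that the finite graphs used here correspond to attributes that are partial functions. For pure queries and hypotheses, Theorems 1 and 2 also hold when attributes are total.

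To see this, let $Q^\infty$ be obtained from $Q$ by directing each missing edge into a new infinite binary tree. This is a total interpretation, and it maps into every total interpretation into which $Q$ maps. So under the total reading, $G$ subsumes $Q$ exactly when there is a homomorphism $G\to Q^\infty$.

The new trees add no junctions, and the graphs $G_x$ have no missing edges. The proofs of Lemmas 1 and 2 do not need $Q$ or $H$ to be finite. Paths in $Q^\infty$ can be followed in polynomial time. Both theorems therefore go through with $Q^\infty$ and $H^\infty$ in place of $Q$ and $H$.

## 7. Summary

We have shown that the quadratic membership queries in the algorithm of Frazier and Pitt cannot be avoided. For exact learning with polynomially many queries and hypotheses of polynomial size, size $\Omega(s^2)$ is necessary, and it is needed $\Omega(s/\log s)$ times. For PAC prediction with arbitrary hypotheses, no exponent below 2 suffices if any of three standard number-theoretic problems is intractable. Both results use only SAME-AS statements and two attributes.

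Two quantitative questions remain. Can the factor $\log s$ be removed from Corollaries 1 and 2? Does the hardness of prediction extend from queries of size $s^{2-\eta}$ to all queries of size $o(s^2)$?

It would also be interesting to know whether other algorithms that multiply and then minimize, such as those for conjunctive queries, need the full product. Our proof depends on attributes being functions, since that is what makes one identification of vertices force others.

## Notes

1. Vertex labels do not affect the arguments. A pure description subsumes a labeled graph exactly when it subsumes the underlying unlabeled graph. A labeled hypothesis subsumes $G_x$ only if its underlying graph does, which is all that Lemma 2 uses. An inconsistent description is positive for every target. We treat it as the one-vertex graph with a loop for every edge label, which is obvious and subsumes no $G_x$.
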